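# FrameSGD: Sketched Stochastic Optimization without Quadratic Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** SketchySGD preconditions minibatch SGD with a rank-$r$ Nyström sketch of the Hessian. Its complexity bound is proportional to the inverse of a lower quadratic regularity constant, and for regularized logistic regression this factor is already as large as the condition number $L/\mu$. We show that the factor can be removed. Our method, FrameSGD, uses one sketch, minibatches of any size, and no full gradients. On smooth strongly convex objectives it attains the accelerated rate for the preconditioned condition number, which is increased only by an additive polynomial in $r$ and the logarithm of the original condition number. The gradient noise is weighted by the curvature near the minimizer, and its contribution carries no factor of the rank or of the dimension. Apart from the additive polynomial and logarithms, each term of the bound is optimal.

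## 1 Introduction

Many learning problems are ill-conditioned because of a few directions of very high curvature. SketchySGD, due to Frangella, Rathore, Zhao and Udell [1], locates these directions with a low-rank approximation of a subsampled Hessian and uses it to precondition minibatch SGD. For an $L$-smooth, $\mu$-strongly convex objective, the main theorem of [1] gives $\epsilon$-suboptimality after

$$O\left(\frac1{\gamma_\ell}\left[\mathcal L_P\frac{\rho_0}\mu+\frac{\sigma^2}{\mu\epsilon}\right]\log\frac1\epsilon\right)\tag{1.1}$$

iterations. Here $\rho_0$ regularizes the sketch, $\mathcal L_P$ is a preconditioned expected smoothness constant, and $\sigma^2$ is the minibatch variance at the minimizer. The constant $\gamma_\ell$ satisfies $\nabla^2f(w)\succeq\gamma_\ell\nabla^2 f(w')$ for all $w,w'$.

For quadratics $\gamma_\ell=1$. For regularized logistic regression $\gamma_\ell\le\mu/L$, and (1.1) is worse than the bound for plain SGD. The preconditioner takes short steps in a direction that was stiff where the sketch was taken, even if that direction is flat elsewhere. Adding momentum or variance reduction does not remove this dependence.

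We prove that, up to a doubly logarithmic factor,

$$O\left(\left[\sqrt\kappa+\frac{\tau\kappa}{b_g}\right]\log\frac1\epsilon+\frac{\sigma^2}{\mu\epsilon}\right),\qquad \kappa=\frac\rho\mu+\mathrm{poly}\left(r\log\frac{2L_{\max}}{\mu}\right),\tag{1.2}$$

minibatches of size $b_g$ suffice. Here $\tau$ is the supremum of the Hessian dissimilarity of [1], and $(1+\tau/b_g)\rho$ plays the role of $\mathcal L_P\rho_0$. No lower regularity constant appears.

### 1.1 FrameSGD

We minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^p$. The sketch supplies a matrix $P=\hat H+\rho I$, with $\hat H\succeq0$ of rank at most $r$, such that

$$\nabla^2f(w)\preceq P,\qquad \nabla^2f_i(w)\preceq\tau\left(\nabla^2f(w)+\rho I\right)\qquad\text{for all }w,i.\tag{1.3}$$

FrameSGD first finds a *frame*, an $r$-dimensional affine slice along which $f$ is nearly flat and which supplies the directions that $P^{-1}$ suppresses. It then runs an accelerated stochastic method that combines preconditioned steps with steps along the frame.

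The main difficulty is the noise. Stochastic gradients can be very large in the stiff directions, and averaging them separately for every step of a cutting-plane method multiplies the sample cost. We compute the frame at a much coarser accuracy than $\epsilon$, which is cheap. We then show that coarse flatness of the *average* loss on one slice controls the gradients of the *individual* losses along that slice at every iterate.

**Contributions.**

1. We remove $1/\gamma_\ell$ from (1.1), accelerate its batch-independent term, and remove $\log(1/\epsilon)$ from its noise term (Theorem 4.11).
2. We replace $\sigma^2$ by a smaller variance, weighted by the curvature on the current sublevel set.
3. For convex $f$ we replace the initial distance $\|w_0-w_\star\|_P^2$ of [1] by $\rho\|w_0-w_\star\|^2$, again at an additive cost (Theorem 4.10).

The additive polynomial has very large degree, so these are results about oracle complexity. Proposition 4.12 gives a variant with no additive term and a multiplicative overhead that is quadratic in the rank, up to logarithms.

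### 1.2 Roadmap

Section 2 specifies the algorithm and Section 3 discusses earlier work. Section 4 contains the convergence theory. Supporting results are proved in Appendix A.

### 1.3 Notation

We write $g=\nabla f$, $H=\nabla^2f$, $L=\sup_w\|H(w)\|$ and $L_{\max}=\sup_{i,w}\|\nabla^2f_i(w)\|$. The point $w_\star$ is a minimizer and $D(w)=f(w)-f(w_\star)$. The average over $i$ is $\mathbb E_i$. We write $\|v\|_A^2=v^TAv$, and $\Pi_h$ is the projection onto the centered Euclidean ball of radius $h$.

Minibatches are independent uniform subsets of size $b_g$. The covariance of a minibatch mean is $\vartheta$ times that of one sample, where $\vartheta=\frac{n-b_g}{b_g(n-1)}\le 1/b_g$. As in [1], $\sigma^2=\vartheta\,\mathbb E_i\|\nabla f_i(w_\star)\|^2$.

We take $1\le r\le p$ and $\tau\ge1$. We factor $\hat H/\rho=GG^T$ with $G\in\mathbb R^{p\times r}$, and set

$$N=\rho P^{-1}=(I+GG^T)^{-1},\qquad q=r\log(e\|P\|/\rho).$$

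Any larger $q$ may be used. In particular, $\rho$ may be increased while $\hat H,\tau,q$ stay fixed.

The algorithm uses one sufficiently large absolute constant $C_1$. The symbol $\lesssim$ hides absolute constants that do not depend on $C_1$, while $O(\cdot)$ hides any absolute constant.

## 2 FrameSGD: implementation and hyperparameter selection

**Units and estimates.** The inputs are $w_0$, a radius $R\ge\|w_0-w_\star\|$, an accuracy $\epsilon$ and a failure probability $\delta$. Rescale $w$ and $f$ so that $R=1$ and $\epsilon=1641$. In these units let

$$\varsigma^2\ge\sup_{D(w)\le1}\mathbb E_i\|\nabla f_i(w_\star)\|^2_{(I+H(w)/\rho)^{-1}},\qquad \mathcal N=\tau\rho+\varsigma^2 .$$

The choice $\varsigma^2=\mathbb E_i\|\nabla f_i(w_\star)\|^2$ is always valid.

A *$B$-estimate* is an average over $\max\{1,\lceil\vartheta B\rceil\}$ fresh minibatches. It is unbiased, and its variance is at most $1/B$ times the second moment of one sample. The *cost* of a procedure is the number of minibatch gradients and losses it evaluates.

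**Hyperparameters.** Set

$$t=\frac1{384rq},\quad h=4t,\quad d=\sqrt r\,h,\quad \alpha=\frac h{r+1},$$

$$J=(r+1)\Big(\frac2{t^2}+1\Big),\quad M=\frac{238J^2}h,\quad Q=\frac{C_1M}{\alpha^2}.$$

Since $r\le q$, we have $Q=O(q^{18})$. The method requires $\rho\ge Q^8$, which is arranged by increasing $\rho$.

**Probing.** A probe runs accelerated SGD [6] on a small ellipsoid and also returns its averaged gradient.

> **Algorithm 1: Probe$(u,h,m,\pi)$.** Set $K_0=\lceil\sqrt{\rho/m}\rceil$, $B=\mathcal N/(m\pi K_0)$, $x_1=u$ and $v_1=0$. For $k=1,\dots,K_0$, with $\theta_k=2/(k+1)$:
>
> 1. Set $z_k=u+N^{1/2}v_k$ and $y_k=(1-\theta_k)x_k+\theta_kz_k$. Draw a $B$-estimate $\hat g_k$ of $g(y_k)$.
> 2. Set $v_{k+1}=\Pi_h\big(v_k-\frac k{4\rho}N^{1/2}\hat g_k\big)$ and $x_{k+1}=y_k+\theta_kN^{1/2}(v_{k+1}-v_k)$.
>
> Return $x=x_{K_0+1}$ and $\nu=\sum_kk\hat g_k/\sum_kk$.

**Building the frame.** We probe the vertices of a small simplex. A large averaged gradient gives a cut. If there is none, the returned points span the frame.

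> **Algorithm 2: Frame.** Set $o=w_0$ and $\Sigma=I$. Repeat at most $2/t^2+1$ times:
>
> 1. Set $U=\Sigma G(I+G^T\Sigma G)^{-1/2}$, $u_0=o$, and $u_j=o+dUe_j$ for $1\le j\le r$.
> 2. Compute $(x^j,\nu^j)=\mathrm{Probe}(u_j,h,J^2,1/(C_1J))$ for $0\le j\le r$.
> 3. If every $\|\nu^j\|_\Sigma<34J^2/h$, return $c=\frac1{r+1}\sum_jx^j$ and $T=\frac1d[x^1-x^0,\dots,x^r-x^0]$.
> 4. Otherwise take a violating $j$ and set $\bar\nu=\nu^j/\|\nu^j\|_\Sigma$. Update $o\leftarrow o-t\Sigma\bar\nu$, then $\Sigma^{-1}\leftarrow\Sigma^{-1}+\frac t2\bar\nu\bar\nu^T$.

**Descending along the frame.** The last phase is an accelerated method whose whole update is damped when $f$ rises steeply away from $c$.

> **Algorithm 3: Descend$(c,T)$.** Set $K=\sqrt\rho$, $B=C_1\mathcal N/K$, $\Theta_0=K/Q$, $A=\rho/M$, $x=c$, $a=0\in\mathbb R^r$ and $v=0\in\mathbb R^p$. While $A<\rho$, for at most $7K$ rounds:
>
> 1. Set $\omega=\sqrt A$, $z=c+Ta+N^{1/2}v$ and $y=(Ax+\omega z)/(A+\omega)$.
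> 2. Let $\hat\Theta$ be the median of nine $B$-estimates of $2M+\langle g(y),y-c\rangle$. Set $s=\Theta_0/\max\{\hat\Theta,\Theta_0\}$.
> 3. Draw a $B$-estimate $\hat g$ of $g(y)$. Set $\tilde v=\Pi_4\big(v-\frac\omega{2\rho}N^{1/2}\hat g\big)$ and $\tilde x=y+\frac{\omega}{A+\omega/2}N^{1/2}(\tilde v-v)$.
> 4. Update
> $$x\leftarrow\frac{(1-s)Ax+s(A+\omega/2)\tilde x}{A+s\omega/2},\qquad v\leftarrow(1-s)v+s\tilde v,$$
> $$a\leftarrow\Pi_4\Big(a-\frac{s\omega}{2\rho}T^T\hat g\Big),\qquad A\leftarrow A+s\omega/2.$$
>
> Return $x$.

**Selecting the output.** FrameSGD runs Algorithms 2 and 3 independently $\lceil\log(2/\delta)\rceil$ times. A run that finds no frame, or ends more than $50$ away from $w_0$, returns $w_0$.

Given the $k$ candidates $x_1,\dots,x_k$, let $\hat d_{jl}$ be the median of $\lceil C_1\log(2k/\delta)\rceil$ independent $C_1\mathcal N$-estimates of $f(x_j)-f(x_l)$. All pairs share the same minibatches. The output is the candidate $x_j$ that minimizes $\max_l\hat d_{jl}$.

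**Arithmetic.** Products with $N^{1/2}$ and $T$ take $O(pr)$ operations. The matrix $\Sigma$ is a low-rank modification of $I$, so maintaining it takes $p\cdot\mathrm{poly}(q)$ operations per run.

## 3 Comparison to previous work

**Stochastic second-order methods.** PROMISE [2] and SAPPHIRE [3] combine the sketches of [1] with variance reduction. They use periodic full gradients, and their global rates depend on quadratic regularity. SVRN [4] also uses full gradients, and its fast rate is local. Spectral preconditioning [5] treats nonquadratic convex losses using exact gradients and quasi-self-concordance. We assume nothing about third derivatives.

**Accelerated stochastic methods.** Woodworth and Srebro [7] and Ilandarideva, Juditsky, Lan and Li [8] give optimal minibatch rates when the noise is bounded at the minimizer. Applied in the Euclidean norm or in the norm of $P$, they give the strongest previous bounds we know for our setting. Table 1 lists them.

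The methods of [9, 10] have sharper asymptotic noise terms than ours. Their bounds depend polynomially on the curvature ratio of the loss or on $L/\mu$.

| Method | Minibatches, up to logarithms |
|---|---|
| Bound (1.1) for SketchySGD [1] | at least $\frac1{\gamma_\ell}\big(\kappa_0+\vartheta\tau\kappa_0+\frac{\sigma^2}{\mu\epsilon}\big)$ |
| Accelerated SGD [7, 8] | $\sqrt{L/\mu}+\vartheta\frac{L_{\max}}\mu+\frac{\sigma^2}{\mu\epsilon}$ |
| The same, preconditioned by $P$ | $\sqrt{\kappa_0/\gamma_\ell}+\frac1{\gamma_\ell}\big(\vartheta\tau\kappa_0+\frac{\sigma_N^2}{\mu\epsilon}\big)$ |
| Theorem 4.11 | $\sqrt\kappa+\vartheta\tau\kappa+\frac{\sigma^2}{\mu\epsilon}$, with $\kappa=\kappa_0+\mathrm{poly}(q)$ |
| Proposition 4.12 | $q^2\big(\sqrt{\kappa_0}+\vartheta\tau\kappa_0+\frac{\sigma^2}{\mu\epsilon}\big)$ |

*Table 1. Here $\kappa_0=\rho/\mu$, and $\sigma_N^2$ is $\sigma^2$ measured in $\|\cdot\|_N$. The last two rows also hold with the smaller local variance of Section 4.1.*

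**Cutting planes on a small block.** Gladin and coauthors [11, 12] nest an accelerated method inside a cutting-plane method, so that the two costs multiply. Proposition 4.12 adapts this idea to minibatch noise. The minibatch ellipsoid method of [13] works in the full dimension with batches of order $\epsilon^{-2}$. For saddle-point problems with a small block, Fomin and Gasnikov [14] use certificates to avoid accurate inner solves.

Several of our tools are classical. The cuts are accuracy certificates in the sense of [15]. The update in Algorithm 2 is a space dilation step [16], close in spirit to the subgradient ellipsoid method [17]. The output rule is a median-of-means tournament [18]. The new ingredients are the coarse frame and the variance bound of Proposition 4.9, which together keep factors of the rank out of the leading stochastic terms.

## 4 Theory

### 4.1 Assumptions

**Assumption 4.1 (Curvature).** Each $f_i$ is convex and twice continuously differentiable, $f$ has a minimizer $w_\star$, and (1.3) holds.

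**Assumption 4.2 (Strong convexity).** The function $f$ is $\mu$-strongly convex with $0<\mu\le\rho$.

Our bounds use the *local variance*

$$\sigma_\rho^2(\epsilon)=\vartheta\sup_{D(w)\le\epsilon}\mathbb E_i\|\nabla f_i(w_\star)\|^2_{(I+H(w)/\rho)^{-1}}\ \le\ \sigma^2 .$$

As in [1], the problem constants are inputs to the algorithm. Any known upper bound may replace $\sigma_\rho^2(\epsilon)$.

### 4.2 Relation to quadratic regularity

Assumption 4.1 follows from the setting of [1]. That paper uses three constants:

- $\tau^{\rho_0}(H(w))$ is the least $\tau$ with $\nabla^2f_i(w)+\rho_0I\preceq\tau(H(w)+\rho_0I)$ for all $i$.
- The upper regularity constant $\gamma_u$ satisfies $H(w)\preceq\gamma_u(H(w')+\rho_0I)$ for all $w,w'$.
- The constant $\gamma_u^{\max}$ satisfies the same inequality for every $f_i$.

Like [3], we use $\tau=\sup_w\tau^{\rho_0}(H(w))$, which is at most $\min\{n,1+L_{\max}/\rho_0\}$. In [1] the dissimilarity is evaluated only at the iterates where a sketch is taken. We compare with the version of (1.1) that is uniform in those points, in which

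$$\mathcal L_P=(1+\zeta)\left[(1-\vartheta)\gamma_u+\vartheta\tau\gamma_u^{\max}\right].$$

Let $\hat H_S$ be the Nyström sketch at $w_0$, with Hessian batch size $\tilde O(\tau/\zeta^2)$ and rank $r=O(d_{\rm eff}^{\zeta\rho_0}+\log(1/\delta))$. Here $d_{\rm eff}$ is the effective dimension of the subsampled Hessian. It is shown in [1] that, with probability at least $1-\delta$,

$$H(w_0)+\rho_0I\preceq(1+\zeta)(\hat H_S+\rho_0I).\tag{4.1}$$

**Lemma 4.3 (One sketch suffices).** Suppose (4.1) holds and $\rho_0\le L$. Let $\beta\ge1$ be the least number with $H(w)\preceq\beta(H(w_0)+\rho_0I)$ for all $w$. Then (1.3) holds with $P=(1+\zeta)\beta(\hat H_S+\rho_0I)$ and $\rho=(1+\zeta)\beta\rho_0$. Moreover,

$$(1+\vartheta\tau)\rho\le4\mathcal L_P\rho_0,\qquad q\le r\log\big(e(1+L_{\max}/\rho_0)\big).$$

The proof is in Appendix A.1.

### 4.3 Quality of the frame

In Sections 4.3, 4.4 and 4.7, and in Appendices A.2–A.7, we use the units of Section 2 and **place the origin at $w_\star$**. Assumption 4.1 is in force and $\rho\ge1$. We begin with two elementary lemmas, proved in Appendix A.2.

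**Lemma 4.4 (Basic estimates).** For all $x,y$:

1. $\|g(y)\|_N^2\le2\rho D(y)$ and $D(y)\le2D(x)+\rho\|y-x\|^2_{N^{-1}}$.
2. $\mathbb E_i\|\nabla f_i(y)\|_N^2\le8\mathcal N(1+D(y))$.
3. If $\|y\|\lesssim1$, then $\mathbb E_i(f_i(y)-f_i(0))^2\lesssim\mathcal N(1+D(y))(1+D(y)/\rho)$.

**Lemma 4.5 (One step).** Let $\eta,\lambda,h>0$ with $\eta\lambda\rho\le1/2$. For any vector $\hat g$, put $v'=\Pi_h(v-\eta N^{1/2}\hat g)$ and $x'=y+\lambda N^{1/2}(v'-v)$. Then for all $\|v^\circ\|\le h$,

$$\frac{D(x')-D(y)}\lambda+\langle\hat g,N^{1/2}(v-v^\circ)\rangle\le\frac{\|v-v^\circ\|^2-\|v'-v^\circ\|^2}{2\eta}+\eta\|\hat g-g(y)\|_N^2 .$$

A probe returns either a point of small loss or a vector that separates $u$ from the minimizer.

**Lemma 4.6 (Probe certificate).** Let $\|u\|\le3$, $h\le2$, $1\le m\le\rho$ and $\pi\le1/64$. Algorithm 1 costs at most $2\sqrt{\rho/m}+\vartheta\mathcal N/(m\pi)$, and its output satisfies $\|x-u\|_{N^{-1}}\le h$. Except with probability $\lesssim\pi$,

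$$\tfrac12D(x)+h\|\nu\|_N\le\langle\nu,u\rangle+17m.\tag{4.2}$$

**Definition 4.7 (Frame).** A pair $(c,T)\in\mathbb R^p\times\mathbb R^{p\times r}$ is a *frame* if:

1. $\|T\|\le3$;
2. $0=c+Ta+N^{1/2}v$ for some $a,v$ of norm at most $4$;
3. $D(c+Ta)\le M$ whenever $\|a\|\le\alpha$.

The constants in the first two conditions are absolute. All dependence on $r$ is confined to the third.

**Proposition 4.8 (Frames are cheap).** If $\rho\ge Q^8$, Algorithm 2 costs $O(\sqrt\rho+\vartheta\mathcal N)$ and returns a frame with probability at least $9/10$.

Lemma 4.6 and Proposition 4.8 are proved in Appendices A.3 and A.4.

### 4.4 Controlling the variance along the frame

Fix a frame and let $\mathcal C=\{c+Ta+N^{1/2}v:\|a\|\le4,\ \|v\|\le20\}$. Every point of $\mathcal C$ has norm at most $48$. For $y\in\mathcal C$ define

$$X=\langle g(y),y\rangle,\qquad\Theta=2M+\langle g(y),y-c\rangle,\qquad Y=X+\Theta/M .$$

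Convexity gives $M\ge D(y)+\langle g(y),c+Ta-y\rangle$ for $\|a\|\le\alpha$. It also gives $X\ge D(y)$. Therefore

$$\Theta\ge M+D(y)+\alpha\|T^Tg(y)\|,\qquad Y\ge1+D(y),\qquad X+\Theta\le MY.\tag{4.3}$$

**Proposition 4.9 (Variance along a frame).** If $\rho\ge Q^8$, then for every $y\in\mathcal C$,

$$\mathbb E_i\|T^T\nabla f_i(y)\|^2\lesssim\mathcal N\left(1+Q^5\Theta/\rho\right)Y,\tag{4.4}$$

$$\mathbb E_i\langle\nabla f_i(y),y-c\rangle^2\lesssim\mathcal N\left(D(y)+M+\Theta^2/\rho\right).\tag{4.5}$$

The proof is in Appendix A.5. The functions $f_i$ may have curvature of order $L_{\max}$ along $T$. Even so, the leading term $\mathcal NY$ in (4.4) is what one would get if their curvature were $\tau\rho$.

### 4.5 Convergence of FrameSGD

We return to the original units. Below, $C_0$ is an absolute constant and $\delta\in(0,1)$.

#### 4.5.1 Convergence for convex $f$

**Theorem 4.10 (Convex convergence).** Suppose Assumption 4.1 holds and $\|w_0-w_\star\|\le R$. Run FrameSGD with $\rho$ replaced by any $\bar\rho\ge\max\{\rho,\ C_0q^{144}\epsilon/R^2\}$. With probability at least $1-\delta$, its output satisfies $f(\hat w)-f(w_\star)\le\epsilon$. Its cost is

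$$O\left(\left[\sqrt{\frac{\bar\rho R^2}\epsilon}+\vartheta\tau\frac{\bar\rho R^2}\epsilon+\frac{\sigma_{\bar\rho}^2(\epsilon)R^2}{\epsilon^2}\right]\log^2\frac2\delta\right).$$

#### 4.5.2 Convergence for strongly convex $f$

**Theorem 4.11 (Strongly convex convergence).** Suppose Assumptions 4.1 and 4.2 hold and $D(w_0)\le2^S\epsilon$ for an integer $S\ge1$. Put

$$\kappa=\rho/\mu+C_0q^{144},\qquad\bar\rho=\kappa\mu .$$

For every batch size $1\le b_g\le n$, FrameSGD run in $S$ stages returns an $\epsilon$-suboptimal point with probability at least $1-\delta$. Its cost is

$$O\left(\sum_{j=0}^{S-1}\left[\sqrt\kappa+\vartheta\tau\kappa+\frac{\sigma^2_{\bar\rho}(2^j\epsilon)}{\mu\,2^j\epsilon}\right]\log^2\frac{2(j+1)}\delta\right).\tag{4.6}$$

In particular, the cost is

$$O\left(\big[\sqrt\kappa+\vartheta\tau\kappa\big]S\log^2\frac{2S}\delta+\frac{\sigma^2}{\mu\epsilon}\log^2\frac2\delta\right).\tag{4.7}$$

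The exponent $144$ has not been optimized. The following variant, proved in Appendix A.7, avoids it.

**Proposition 4.12 (Low-degree variant).** Under the same hypotheses, a method built from Algorithm 1 achieves the same guarantee at $q^2$ times the cost (4.6), evaluated with $\kappa=\rho/\mu$ and $\bar\rho=\rho$.

**Discussion.** By Lemma 4.3,

$$\sqrt{\rho/\mu}\le2\sqrt{\mathcal L_P\rho_0/\mu},\qquad \vartheta\tau\rho/\mu\le4\mathcal L_P\rho_0/\mu .$$

Thus (4.7) improves both terms of (1.1) by at least the factor $1/\gamma_\ell$, apart from the additive polynomial and the confidence logarithms.

Standard examples show that the remaining terms are necessary, up to logarithms, for methods that are given $P$ and use minibatch gradients.

- With $\hat H=0$ and $\tau=1$, Assumption 4.1 contains all problems with $\rho$-smooth convex components. For large $n$ and $p$ these require $\Omega(\sqrt{\rho/\mu}+\sigma^2/(\mu\epsilon))$ minibatches [7, 19].
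- Let a fraction $\mu/(\tau\rho)$ of the $f_i$ equal $\frac{\tau\rho}2(w-w_\star)^2$, where $w_\star=\pm1$ is unknown, and let the rest vanish. With probability at least $3/4$, the first $\tau\rho/(4b_g\mu)$ minibatches contain only zero functions.
- With $p=r$, the class contains Nesterov's tridiagonal quadratic, which has condition number $O(r^2)$ and requires $\Omega(r)$ gradient steps [20]. So the additive term cannot be dropped, although its degree is open.

### 4.6 When does FrameSGD improve over SketchySGD?

**Logistic regression.** Let $f_i(w)=\log(1+e^{-a_i^Tw})+\frac\mu2\|w\|^2$ and $w_0=0$. Then $H(w)\preceq H(0)$, so $\beta=1$ and $\rho=(1+\zeta)\rho_0$.

Along a generic ray $H(w)\to\mu I$. Hence $\gamma_\ell\le\mu/L$ and $\gamma_u\ge L/(\mu+\rho_0)$, and the bound of [1] is at least of order

$$\Big(\frac L\mu\Big)^2+\frac L\mu\cdot\frac{\sigma^2}{\mu\epsilon}.$$

The corresponding terms of (4.7) are $\sqrt{\rho_0/\mu}+\vartheta\tau\rho_0/\mu+\sigma^2/(\mu\epsilon)$.

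**Stiff nonquadratic components.** Let $f_i(w)=c_i\psi(V^Tw)+\phi_i(w)$, where $V$ has $r$ orthonormal columns and the weights $c_i\in[0,\tau]$ have mean one. Let $\psi$ be convex and $L$-smooth, and let each $\phi_i$ be $\mu$-strongly convex and $\rho$-smooth. Then (1.3) holds with $\hat H=LVV^T$.

If $\psi$ is stiff at $w_0$ and flat elsewhere, the first three rows of Table 1 grow polynomially in $L$. Our bounds grow polylogarithmically.

**The noise-dominated regime.** By continuity, $H(w)\succeq\frac12H(w_\star)$ on some sublevel set $\{D\le\epsilon_0\}$. Let $\Omega=\mathbb E_i\nabla f_i(w_\star)\nabla f_i(w_\star)^T$. The noise terms of (4.6) sum to

$$\tilde O\left(\frac{\sigma^2}{\mu\epsilon_0}+\frac{\vartheta\kappa\operatorname{tr}\big((H(w_\star)+\bar\rho I)^{-1}\Omega\big)}\epsilon\right).$$

Suppose $\Omega\approx H(w_\star)$, as in a well-specified likelihood model. Then the coefficient of $1/\epsilon$ is about $\vartheta\kappa\,d^{\bar\rho}_{\rm eff}(H(w_\star))$, in place of $\vartheta\operatorname{tr}H(w_\star)/\mu$. So the large eigenvalues also leave the leading noise term.

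### 4.7 Proofs of Theorems 4.10 and 4.11

**Lemma 4.13 (Descent).** Let $(c,T)$ be a frame and $\rho\ge Q^8$. Algorithm 3 costs $O(\sqrt\rho+\vartheta\mathcal N)$, and its output satisfies $D(x)\le410$ with probability at least $0.85$.

*Proof.* Each of at most $7K$ rounds uses ten $B$-estimates, which gives the cost. Note that $K\ge Q^4$, and that $K/\sqrt M\le\omega\le K$ in every round.

With $\theta=\omega/(A+\omega)$, we have $\tilde x=(1-\theta)x+\theta\big(z+\lambda'N^{1/2}(\tilde v-v)\big)$ for some $\lambda'\in[1,2]$. By induction, $x,y,z,\tilde x$ all lie in $\mathcal C$.

Call $\hat\Theta$ *accurate* if $|\hat\Theta-\Theta|\le\frac14\max\{\Theta,\Theta_0\}$. We first analyze the process in which every inaccurate $\hat\Theta$ is replaced by $\Theta$. In that process

$$s\Theta\le\tfrac43\Theta_0,\qquad\text{and}\qquad s<1\ \Longrightarrow\ s\Theta\ge\tfrac34\Theta_0.\tag{4.8}$$

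*Step 1: one round.* By Definition 4.7, $c/M=c+Ta^\circ+N^{1/2}v^\circ$ with $\|a^\circ\|,\|v^\circ\|\le4$. Define

$$\mathcal E=AD(x)+\rho\|a-a^\circ\|^2+\rho\|v-v^\circ\|^2 .$$

Initially $\mathcal E\le33\rho$. Write $g=g(y)$ and $\varepsilon=\hat g-g$, and mark updated quantities with $+$.

Since $A(y-x)=\omega(z-y)$, convexity gives $A(D(y)-D(x))\le\omega\langle g,z-y\rangle$. Add $\omega$ times Lemma 4.5, with $\eta=\omega/(2\rho)$ and $\lambda=\omega/(A+\omega/2)$:

$$\begin{aligned}(A+\tfrac\omega2)D(\tilde x)+\rho\|\tilde v-v^\circ\|^2\le{}&AD(x)+\rho\|v-v^\circ\|^2+\tfrac{\omega^2}{2\rho}\|\varepsilon\|_N^2\\&+\omega\left[\tfrac12D(y)+\langle g,z-y\rangle-\langle\hat g,N^{1/2}(v-v^\circ)\rangle\right].\end{aligned}$$

The projected step in $a$ satisfies

$$\rho\|a^+-a^\circ\|^2\le\rho\|a-a^\circ\|^2-s\omega\langle\hat g,T(a-a^\circ)\rangle+\tfrac{s^2\omega^2}{4\rho}\|T^T\hat g\|^2 .$$

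Apply convexity to the updates of $x$ and $v$, and take the expectation over $\hat g$, which is drawn after $s$. Since $\omega/\rho\le1/K$,

$$\mathbb E\,\mathcal E^+\le\mathcal E+s\omega\left[\tfrac12D(y)-\langle g,y-c/M\rangle+\tfrac1K\mathbb E\|\varepsilon\|_N^2+\tfrac sK\mathbb E\|T^T\hat g\|^2\right].$$

We have $\langle g,y-c/M\rangle=(1-1/M)X+\Theta/M-2$. So the first two terms in the bracket total at most $2-Y/4$. By Lemma 4.4, (4.3), (4.4) and (4.8),

$$\tfrac1K\mathbb E\|\varepsilon\|_N^2\le\frac{8Y}{C_1},\qquad \tfrac sK\|T^Tg\|^2\le\frac{s\Theta^2}{K\alpha^2}\le\frac{4Y}{3C_1},$$

$$\tfrac sK\mathbb E\|T^T\varepsilon\|^2\lesssim\Big(1+\frac{Q^5\Theta_0}\rho\Big)\frac Y{C_1}\le\frac{2Y}{C_1}.$$

For large $C_1$ we conclude that $\mathbb E\,\mathcal E^+\le\mathcal E+s\omega(2-Y/8)$.

*Step 2: termination.* Since $A\le2\rho$ throughout,

$$\mathcal Z=\mathcal E+4(2\rho-A)+\frac18\sum_{\text{past rounds}}s\omega Y$$

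is a nonnegative supermartingale that starts at no more than $41\rho$. By the maximal inequality, with probability at least $0.9$ it never exceeds $410\rho$. Assume this event.

By (4.8), a round with $s<1$ adds at least $3\rho/(32QM^{3/2})$ to the last term of $\mathcal Z$. There are therefore $\lesssim Q^{5/2}$ such rounds, which is at most $K$ for large $C_1$.

A round with $s=1$ increases $\sqrt A$ by at least $1/5$, so there are at most $5K+1$ of them. The loop therefore ends with $A\ge\rho$, and then $D(x)\le410$.

*Step 3: accuracy of $\hat\Theta$.* Consider a round that starts with $\mathcal Z\le410\rho$, so that $D(x)\le410M$. Since $\theta\le\sqrt M/K$, Lemma 4.4 and (4.3) give

$$D(y)\le D(x)+\theta\langle g,z-x\rangle\lesssim M+\frac{\sqrt M}K\Big(\frac\Theta\alpha+K\sqrt{D(y)}\Big).$$

Hence $D(y)\lesssim Q(1+\Theta/K)$. By (4.5), each of the nine estimates has variance

$$\lesssim KQ+Q\Theta+\Theta^2/K\lesssim K^{-1/4}\max\{\Theta,\Theta_0\}^2 .$$

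An inaccurate median requires five inaccurate estimates. By Chebyshev's inequality this has probability $\lesssim K^{-5/4}$. Over $7K$ rounds the total is $\lesssim K^{-1/4}$, which is at most $0.05$ for large $C_1$.

So with probability at least $0.85$, the event of Step 2 holds and no replacement occurs. In that case the modified process coincides with Algorithm 3. ∎

**Lemma 4.14 (Selection).** Given $k$ candidates of norm $\lesssim1$, the output rule costs $O(k(1+\vartheta\mathcal N)\log(2k/\delta))$. With probability at least $1-\delta/2$, it returns a point with $D\le4\min_jD(x_j)+1$.

The proof is in Appendix A.6.

**Proof of Theorem 4.10.** After rescaling, the regularization is $1641\bar\rho R^2/\epsilon$, which exceeds $Q^8$ for large $C_0$. We may take $\vartheta\varsigma^2=O(\sigma^2_{\bar\rho}(\epsilon)R^2/\epsilon^2)$.

By Proposition 4.8 and Lemma 4.13, each run finds a point of $\mathcal C$ with $D\le410$ with probability at least $3/4$. Such a point is within $49$ of $w_0$, so it is kept. Some run succeeds with probability at least $1-\delta/2$. Lemma 4.14 then gives $D(\hat w)\le1641$, which is $\epsilon$ in the original units. Adding the costs completes the proof. ∎

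**Proof of Theorem 4.11.** For $j=S-1,\dots,0$, apply Theorem 4.10 from the previous output, with accuracy $2^j\epsilon$, squared radius $R^2=2^{j+2}\epsilon/\mu$, and failure probability $\delta/(2(j+1)^2)$.

If the earlier stages succeeded, the starting point has $D\le2^{j+1}\epsilon$, so strong convexity makes this radius valid. A union bound gives the guarantee, and the stage costs sum to (4.6). The bound (4.7) follows from $\sigma^2_{\bar\rho}\le\sigma^2$. ∎

## 5 Conclusion

One low-rank Hessian sketch is enough to reduce the effect of the dominant eigenvalues to polylogarithmic factors, even when the objective is far from quadratic and only minibatches are available. Lower quadratic regularity is not needed, and the leading stochastic terms keep their optimal size. We have not determined the smallest possible degree of the additive term, and we make no claim about practical performance.

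## Appendix A Deferred proofs

### A.1 Proof of Lemma 4.3

The first inequality in (1.3) follows from (4.1), and the second from $\rho\ge\rho_0$. The bound on $q$ follows from $\|\hat H_S\|\le L_{\max}$.

Taking $w'=w$ in the inequality for $\gamma_u$ gives $\gamma_u\ge L/(L+\rho_0)\ge1/2$. Taking $w'=w_0$ then gives $\beta\le2\gamma_u$. Averaging over $i$ shows that $\gamma_u^{\max}$ satisfies the same inequality as $\gamma_u$, so also $\beta\le2\gamma_u^{\max}$. Therefore

$$\mathcal L_P\ge(1+\zeta)\frac\beta2(1-\vartheta+\vartheta\tau)\ge(1+\zeta)\frac\beta4(1+\vartheta\tau).\qquad∎$$

### A.2 Proofs of Lemmas 4.4 and 4.5

Let $\xi_i=\nabla f_i(0)$. Define

$$\mathcal B_i(w,y)=f_i(w)-f_i(y)-\langle\nabla f_i(y),w-y\rangle,\qquad \mathcal B=\mathbb E_i\mathcal B_i,\qquad D_i(w)=\mathcal B_i(w,0).$$

Then $\mathbb E_iD_i=D$ and $\nabla f_i=\nabla D_i+\xi_i$. Integrating (1.3) gives

$$0\le\mathcal B_i(w,y)\le\tau\left(\mathcal B(w,y)+\tfrac\rho2\|w-y\|^2\right).\tag{A.1}$$

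*Lemma 4.4, item 1.* A nonnegative function $F$ with Hessian at most $\lambda N^{-1}$ satisfies $\|\nabla F\|_N^2\le2\lambda F$. Apply this to $D$ with $\lambda=\rho$. The second inequality follows from the quadratic upper bound at $x$ and Young's inequality.

*Item 2.* We have $H+\rho I\preceq2\rho N^{-1}$. Hence $\|\nabla D_i\|_N^2\le4\tau\rho D_i$ and $\mathbb E_i\|\xi_i\|_N^2\le2\varsigma^2$. Combine these using $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$.

*Item 3.* Write $f_i(y)-f_i(0)=D_i(y)+\langle\xi_i,y\rangle$. By (A.1), $\mathbb E_iD_i(y)^2\lesssim\tau(D(y)+\rho)D(y)$.

Let $\lambda=1/(1+D(y))$, so that $D(\lambda y)\le1$. By Taylor's theorem, some $w$ between $0$ and $\lambda y$ has $\lambda^2y^TH(w)y=2D(\lambda y)\le2$. Since $D(w)\le1$,

$$\mathbb E_i\langle\xi_i,y\rangle^2\le\varsigma^2\|y\|^2_{I+H(w)/\rho}\le\varsigma^2\left(\|y\|^2+2(1+D(y))^2/\rho\right).$$

The claim follows because $\rho\ge1$.

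*Lemma 4.5.* Put $e=v'-v$ and $\varepsilon=\hat g-g(y)$. Smoothness and the projection inequality give

$$\frac{D(x')-D(y)}\lambda\le\langle g(y),N^{1/2}e\rangle+\frac{\|e\|^2}{4\eta},$$

$$\langle\hat g,N^{1/2}(v'-v^\circ)\rangle\le\frac{\|v-v^\circ\|^2-\|v'-v^\circ\|^2-\|e\|^2}{2\eta}.$$

Add them and use $-\langle\varepsilon,N^{1/2}e\rangle-\|e\|^2/(4\eta)\le\eta\|\varepsilon\|_N^2$. ∎

### A.3 Proof of Lemma 4.6

Write $K=K_0$, so that $\rho\le mK^2\le4\rho$. The cost is at most $K(1+\vartheta B)$. Since $x_{k+1}=(1-\theta_k)x_k+\theta_kz_{k+1}$, all iterates lie in $\mathcal U=\{w:\|w-u\|_{N^{-1}}\le h\}$. Define

$$D_{\min}=\min_{\mathcal U}D,\qquad\Gamma=D_{\min}+m,\qquad A_k=\frac{k(k+1)}2,$$

$$g_k=g(y_k),\qquad\varepsilon_k=\hat g_k-g_k,\qquad E_1=\sum_{k\le K}\frac{k^2}{4\rho}\|\varepsilon_k\|_N^2 .$$

Convexity gives $A_{k-1}(D(y_k)-D(x_k))\le k\langle g_k,z_k-y_k\rangle$. Add $k$ times Lemma 4.5, with $\eta=k/(4\rho)$ and $\lambda=\theta_k$, and sum over $k$. For every $j\le K$ and $w\in\mathcal U$,

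$$A_jD(x_{j+1})\le\sum_{k\le j}k\left[D(y_k)+\langle g_k,z_k-y_k\rangle-\langle\hat g_k,z_k-w\rangle\right]+8\rho+E_1.\tag{A.2}$$

*An a priori bound.* Let $W=\sum_kk^2\,\mathbb E(1+D(y_k))$ and $F=\max_jA_j\mathbb ED(x_{j+1})$. By Lemma 4.4,

$$\mathbb EE_1\le2m\pi KW/\rho\le8\pi W/K.$$

If $w$ minimizes $D$ on $\mathcal U$, each bracket in (A.2) has conditional mean at most $D_{\min}$. Hence $F\le K^2D_{\min}+8\rho+8\pi W/K$.

Lemma 4.4 also gives $D(y_k)\le2D(x_{k+1})+16\rho\theta_k^2$, so $W\le K^3+4KF+64K\rho$. Since $\pi\le1/64$, these inequalities yield

$$W\lesssim K^3\Gamma,\qquad\mathbb EE_1\lesssim\pi K^2\Gamma .$$

*The certificate.* Let $\hat f_k$ be the sampled convex function whose gradient at $y_k$ is $\hat g_k$. Then $\langle\hat g_k,y_k\rangle\ge\hat f_k(y_k)-\hat f_k(0)$. So the $k$th bracket in (A.2) is at most $\langle\hat g_k,w\rangle+\Delta_k$, where

$$\Delta_k=D(y_k)-\big(\hat f_k(y_k)-\hat f_k(0)\big)-\langle\varepsilon_k,z_k-y_k\rangle .$$

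These are martingale differences that do not depend on $w$. Lemma 4.4 gives $D(y_k)\le2D_{\min}+16\rho$, and it bounds their conditional variances by

$$\lesssim m\pi K(1+D(y_k))(1+D(y_k)/\rho)\lesssim\pi K\Gamma(1+D(y_k)).$$

Thus $E_2=\sum_kk\Delta_k$ satisfies $\mathbb EE_2^2\lesssim\pi K\Gamma W\lesssim\pi K^4\Gamma^2$. By Markov's and Chebyshev's inequalities, $E_1+E_2\le A_K\Gamma/2$ except with probability $\lesssim\pi$.

On this event, take $j=K$ in (A.2) and let $w$ minimize $\langle\nu,\cdot\rangle$ on $\mathcal U$. We obtain

$$D(x)\le\langle\nu,u\rangle-h\|\nu\|_N+16m+\tfrac12(D_{\min}+m).$$

Since $D_{\min}\le D(x)$, this proves (4.2). ∎

### A.4 Proof of Proposition 4.8

There are at most $J$ probes, each with $m=J^2$ and $\pi=1/(C_1J)$. Their total cost is at most $2\sqrt\rho+C_1\vartheta\mathcal N$.

Let $\Phi=\|o\|^2_{\Sigma^{-1}}$ and $\Psi=\log\det(I+G^T\Sigma G)\ge0$. Initially $\Phi+\Psi/q\le2$. We always have $\Sigma\preceq I$, and the Woodbury identity gives

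$$0\preceq\Sigma-UU^T=(\Sigma^{-1}+GG^T)^{-1}\preceq N.\tag{A.3}$$

While $\Phi\le2$, we have $\|u_j\|\le\|u_j\|_{\Sigma^{-1}}\le\sqrt2+d\le3$, so Lemma 4.6 applies. We show next that $\Phi\le2$ persists as long as all probes satisfy (4.2). A union bound then shows that all of them do, with probability at least $9/10$ for large $C_1$.

*Each cut decreases the potential.* Let $\chi=\|U^T\bar\nu\|$ and $b=\langle\bar\nu,o\rangle\le\sqrt\Phi\le2$. By (A.3), $\|\bar\nu\|_N\ge1-\chi$. Dividing (4.2) by $\|\nu^j\|_\Sigma\ge34m/h$ gives

$$b\ge h(1-\chi)-h/2-d\chi\ge2t-2d\chi .$$

The update gives $\Phi^+-\Phi=-2tb+t^2+\frac t2(b-t)^2$, which decreases in $b$ for $b\le2$. Hence

$$\Phi^+-\Phi\le-3t^2+4td\chi+\tfrac t2(t-2d\chi)^2\le-t^2+6d^2\chi^2=-t^2+\frac{t\chi^2}{4q}.$$

By the Sherman–Morrison formula and the matrix determinant lemma,

$$\Psi^+-\Psi=\log\Big(1-\frac t{2+t}\chi^2\Big)\le-\frac{t\chi^2}4 .$$

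So $\Phi+\Psi/q$ drops by at least $t^2$. It follows that $\Phi\le2$ throughout, and the algorithm returns after at most $2/t^2$ cuts.

*The output is a frame.* Write $x^j=u_j+N^{1/2}v^j$ with $\|v^j\|\le h$. Then $T=U+N^{1/2}V$, where $V$ has columns $(v^j-v^0)/d$. We have $\|U\|\le1$ and $\|V\|\le2h\sqrt r/d=2$, which gives condition 1.

By (A.3), $\Sigma\preceq UU^T+N$. So $-o=Ua+N^{1/2}v$ for some $a,v$ with $\|a\|^2+\|v\|^2\le2$. Since $c=x^0+\frac d{r+1}T\mathbf 1$,

$$-c=T\Big(a-\frac d{r+1}\mathbf 1\Big)+N^{1/2}(v-Va-v^0).$$

The two coefficient vectors have norms at most $\sqrt2+h$ and $\sqrt{10}+h$. This gives condition 2.

The stopping test and (4.2) give $\frac12D(x^j)\le3\cdot34m/h+17m$, so $D(x^j)\le M$. The point $c+Ta$ is the affine combination of the $x^j$ with weights $\frac1{r+1}+a_j/d$ for $j\ge1$, and $\frac1{r+1}-\sum_ja_j/d$ for $j=0$. These weights are nonnegative when $\|a\|\le\alpha$. Convexity gives condition 3. ∎

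### A.5 Proof of Proposition 4.9

Let $d_i=\nabla D_i(y)$, $X_i=\langle d_i,y\rangle\ge0$ and $Z_i=\|T^Td_i\|$. Note that $Q\ge rM/\alpha$ and $Q\ge\alpha^{-2}$. We use twice the elementary implication

$$0\le Z\le\sqrt W+b\quad\Longrightarrow\quad Z^2\le W+2bZ.\tag{A.4}$$

*Step 1: noise at the minimizer.* For $\|a\|\le\alpha$, convexity gives $D((c+Ta)/M)\le1$. The function $D((c+Ta)/M)-2\|a\|^2/\alpha^2$ is nonnegative at $a=0$ and negative on $\|a\|=\alpha$. It therefore has an interior maximum.

At the corresponding point $w$, we have $D(w)\le1$ and $T^TH(w)T\preceq(4M^2/\alpha^2)I\preceq\rho I$. Thus $T^T(I+H(w)/\rho)T\preceq10I$, or equivalently $TT^T\preceq10(I+H(w)/\rho)^{-1}$. Hence

$$\mathbb E_i\|T^T\xi_i\|^2\le10\varsigma^2 .$$

Since $y\in\mathcal C$ and $\mathbb E_i\|\xi_i\|_N^2\le2\varsigma^2$, we also have $\mathbb E_i\langle\xi_i,y-c\rangle^2\lesssim\varsigma^2$. It remains to bound the contribution of $d_i$.

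*Step 2: a first moment.* Convexity and nonnegativity of $D_i$ give

$$\alpha|\langle d_i,Te_j\rangle|\le D_i(c+\alpha Te_j)+D_i(c-\alpha Te_j)+\langle d_i,y-c\rangle .$$

Averaging over $i$ and summing over $j$ yields $\mathbb E_iZ_i\le r\Theta/\alpha$.

*Step 3: a pointwise bound.* Fix $u=Ta$ with $\|a\|=1$, and let $\gamma=Q^{-2}$. For $0\le\lambda\le1-\gamma$ and $|\eta|\le\alpha$, define

$$w(\lambda,\eta)=\lambda y+\gamma(c+\eta u),\qquad\phi(\lambda,\eta)=D_i(w(\lambda,\eta)).$$

These points form a thin strip that runs from near the minimizer to near $y$. Each is a convex combination of $y$, $c+\eta u$ and $0$. Hence

$$0\le D(w(\lambda,\eta))\le\lambda D(y)+\gamma M\le\Theta.\tag{A.5}$$

Let $E=C\tau(X+\Theta+\gamma\rho)$ for a large absolute constant $C$. We claim that

$$0\le\phi\le\gamma E\quad\text{if }\lambda\le\gamma,\tag{A.6}$$

$$0\le\phi-D_i(y)-\langle d_i,w-y\rangle\le\gamma E\quad\text{if }\lambda\ge1-2\gamma.\tag{A.7}$$

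In the first case $D(w)\le\gamma\Theta$ and $\|w\|\lesssim\gamma$, so (A.1) gives (A.6).

In the second case $\|w-y\|\lesssim\gamma$. We have $\mathcal B(0,y)\le X$ and $\mathcal B(c+\eta u,y)+\mathcal B(c-\eta u,y)\le2\Theta$. Convexity of $\mathcal B(\cdot,y)$ gives $\mathcal B(w,y)\le\gamma(X+2\Theta)$, and (A.1) gives (A.7).

Now integrate the second derivatives of $\phi$ over $[\gamma,1-2\gamma]\times[-\alpha/2,\alpha/2]$. Evaluating (A.6) and (A.7) at the four corners gives

$$\iint\phi_{\lambda\eta}\ge\gamma\alpha\langle d_i,u\rangle-2\gamma E .$$

Convexity in $\lambda$, with difference quotients of step $\gamma$, gives $\phi_\lambda(\gamma,\eta)\ge-E$ and $\phi_\lambda(1-2\gamma,\eta)\le X_i+E$. Therefore

$$\iint\phi_{\lambda\lambda}\le\alpha(X_i+2E).$$

By (A.5) and convexity, $|\partial_\eta D(w(\lambda,\eta))|\le2\Theta/\alpha$ for $|\eta|\le\alpha/2$. By (1.3), $\phi_{\eta\eta}\le\tau(\partial_\eta^2D(w)+9\rho\gamma^2)$. Therefore

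$$\iint\phi_{\eta\eta}\le\tau\left(4\Theta/\alpha+9\rho\gamma^2\alpha\right).$$

Since $\phi$ is convex, $\phi_{\lambda\eta}\le\sqrt{\phi_{\lambda\lambda}\phi_{\eta\eta}}$. Apply the Cauchy–Schwarz inequality to the three integrals and maximize over $a$. This gives

$$Z_i\le\sqrt{\tau\Lambda X_i}+\sqrt{2\tau\Lambda E}+\frac{2E}\alpha,\qquad\Lambda=9\rho+\frac{4\Theta}{\gamma^2\alpha^2}\lesssim\rho+Q^5\Theta .$$

*Step 4: proof of (4.4).* By (A.4), Step 2, Young's inequality and $\Theta\le MY$,

$$\mathbb E_iZ_i^2\le\tau\Lambda X+2\Big(\sqrt{2\tau\Lambda E}+\frac{2E}\alpha\Big)\frac{r\Theta}\alpha\le2\tau\Lambda Y+\frac{6r^2M\Theta E}{\alpha^2}.$$

Since $E\lesssim\tau(MY+\gamma\rho)$, the last term is $\lesssim\tau Q^2(\Theta+\gamma\rho)Y$. Hence $\mathbb E_iZ_i^2\lesssim\tau(\rho+Q^5\Theta)Y$. Together with Step 1, this proves (4.4).

*Step 5: proof of (4.5).* Let $R_i=\langle d_i,y-c\rangle$. Convexity gives $R_i\ge-D_i(c)$, so $\mathbb E_i|R_i|\le\mathbb E_iR_i+2M=\Theta$.

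For $\lambda\in(0,1]$, use (A.1) and $\mathcal B(c,y)\le\Theta$ to get

$$0\le D_i(y+\lambda(c-y))\le D_i(y)-\lambda R_i+\tau\left(\lambda\Theta+\tfrac\rho2\lambda^2\|y-c\|^2\right).$$

Optimizing over $\lambda$ gives $R_i\lesssim\sqrt{\tau\rho D_i(y)}+D_i(y)+\tau\Theta$.

For $w\in\{y,c\}$, (A.1) gives $D_i(w)\lesssim\tau\Theta+\tau\rho$, and hence $D_i(w)\lesssim\tau\Theta+\sqrt{\tau\rho D_i(w)}$. Combining the upper and lower bounds on $R_i$,

$$|R_i|\lesssim\sqrt{\tau\rho\,(D_i(y)+D_i(c))}+\tau\Theta .$$

Now (A.4) yields $\mathbb E_iR_i^2\lesssim\tau\rho(D(y)+M)+\tau\Theta^2$. Together with Step 1, this proves (4.5). ∎

### A.6 Proof of Lemma 4.14

The cost is immediate because all pairs share their minibatches. Write $F_j=D(x_j)$ and $F_*=\min_jF_j$.

By Lemma 4.4, each estimate of $F_j-F_l$ has variance $\lesssim(1+F_j+F_l)^2/C_1$. Apply Chebyshev's inequality to each estimate and Hoeffding's inequality to each median. With probability at least $1-\delta/2$, all pairs satisfy

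$$|\hat d_{jl}-(F_j-F_l)|\le\tfrac14(1+F_j+F_l).$$

The best candidate then has score $\max_l\hat d_{jl}\le\frac54F_*+\frac14$. Every candidate $j$ has score at least $\frac34F_j-\frac54F_*-\frac14$. So the selected one satisfies $F_j\le4F_*+1$. ∎

### A.7 Proof of Proposition 4.12

Consider one stage in the units of Section 2. Assumption 4.2 ensures $\rho\ge1$. Let $V$ have $r$ orthonormal columns whose span contains the range of $\hat H$, and let $a_\star=-V^Tw_0$.

Start with the centered ball $\mathcal K\subset\mathbb R^r$ of radius $2$, and repeat the following $J'=\lceil2q\rceil$ times:

1. Let $a$ be the centroid of $\mathcal K$.
2. Compute $(x,\nu)=\mathrm{Probe}(w_0+Va,\,2,\,1,\,1/(C_1J'))$.
3. Replace $\mathcal K$ by $\{a'\in\mathcal K:\langle V^T\nu,a-a'\rangle\ge0\}$.

By Lemma 4.6, the cost is $O(q\sqrt\rho+q^2\vartheta\mathcal N)$, and all probes satisfy (4.2) with probability at least $3/4$.

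Suppose they do, and that every returned point has $D(x)>34$. We have $w_0+Va=V(a-a_\star)+(I-VV^T)w_0$, and the last vector has $N^{-1}$-norm at most $1$. So (4.2) gives

$$\langle V^T\nu,a-a_\star\rangle>\|\nu\|_N\ge\sqrt{\rho/\|P\|}\,\|V^T\nu\| .$$

Every cut is therefore proper and retains the ball of radius $\sqrt{\rho/\|P\|}$ about $a_\star$.

By Grünbaum's theorem [21], a halfspace bounded by a hyperplane through the centroid contains at most a $1-1/e$ fraction of the volume. This is a contradiction, because $(1-1/e)^{J'}<\big(\tfrac12\sqrt{\rho/\|P\|}\big)^r$. Hence some returned point has $D(x)\le34$.

Repeat the procedure $\lceil\log(2/\delta)\rceil$ times and apply Lemma 4.14 to all returned points. The stage succeeds with probability at least $1-\delta$ and costs $O(q^2(\sqrt\rho+\vartheta\mathcal N)\log^2(2/\delta))$. Restarting as in the proof of Theorem 4.11 completes the argument. ∎
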